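# Random-Horizon A\*: Nearly Instance-Optimal Planning Time for Forward Lazy Search

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner that searches a roadmap pays for edge evaluations and for graph operations. Lazy search saves the former by spending the latter. Mandalika, Salzman and Srinivasa (2018) controlled this exchange with a lookahead, and left open how to set it so as to minimize the total planning time. We show that it can be set at random.

Our algorithm, Random-Horizon A\* (RHA\*), gives each edge an independent heavy-tailed budget. It evaluates the edge when the search beneath it exhausts the budget or reaches the target. It always returns a shortest path.

We compare RHA\* with *forward* searches, which explore from the source and evaluate an edge only after establishing the distance to its tail. Consider any directed graph with $m$ edges and any consistent heuristic. Barring ties, if some forward search spends time $X$ on evaluations and $Y$ on graph operations, then RHA\* with parameter $\gamma\in(0,1]$ has expected planning time at most

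$$(1+\gamma)X+\frac{3(1+\ln m)}{\gamma}\,Y .$$

The competing search may be tuned to the instance in hindsight. In contrast, the best fixed lookahead can lose a factor $\Omega(\sqrt m)$. Again barring ties, we obtain an algorithm that in expectation evaluates at most $1+\gamma$ times as many edges as forward LazySP and runs in time $O(m\log^3 m/\gamma)$. LazySP itself can need quadratic time.

## 1 Introduction

Sampling-based motion planners reduce planning to a shortest-path query on a roadmap. The true weight of an edge is known only after a collision check, while a lower bound, such as its length, is cheap. Lazy algorithms search with the lower bounds and evaluate edges selectively.

Lazy Weighted A\* (LWA\*) of Cohen, Phillips and Likhachev (2014) evaluates an edge as soon as it wants to search beyond it. LazySP (Dellin and Srinivasa 2016) waits until the edge lies on a shortest candidate path to the target. The first may evaluate many irrelevant edges. The second may rebuild most of its search tree after every collision.

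Mandalika, Salzman and Srinivasa (2018) argued that the right objective is the sum of the two costs. Their Lazy Receding-Horizon A\* (LRA\*) searches $\alpha$ edges ahead before it evaluates. They proved that $\alpha=\infty$ minimizes evaluations among algorithms that grow a shortest-path tree, gave a running-time bound exponential in $\alpha$, and found intermediate values fastest in experiments. Two questions remain. Can a planner balance the two costs by itself on an instance it has never seen? Must a nearly minimal number of evaluations be paid for with a large amount of rewiring?

We answer both by changing the lookahead in two ways. We measure it by the *work* done beneath an edge, rather than by depth. We also draw it independently for each edge, so that it exceeds $y$ with probability proportional to $1/y$. Our contributions are as follows.

1. We present RHA\* (Section 5). It works on directed graphs revealed by expansions, with any consistent heuristic, edge-dependent evaluation costs, and positive lower bounds that need not be tight. It uses no prior on the environment.

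2. We prove that its expected planning time is within a factor $O(\log m)$ of that of every tie-free forward search with the same heuristic, on every instance (Theorem 1). The factor on the competitor's evaluation time is only $1+\gamma$. The competitor is not charged for rewiring.

3. Let $K$ be the number of edges that forward LazySP evaluates in the absence of ties. We show that, in expectation, $K+W$ evaluations and $O((m+mK/W)\log m)$ graph operations suffice for any $1\le W\le m$ (Theorem 2). This gives $(1+\gamma)K$ evaluations in near-linear time (Theorem 3).

4. We give three lower bounds (Section 7). The factor $1/\gamma$ in Theorem 1 is necessary. Every deterministic lookahead rule that ignores edge weights loses a factor $\Omega(\sqrt m)$. A polynomial improvement of the term $mK/W$ by a forward algorithm would polynomially speed up many-pairs reachability.

The paper is theoretical, and we report no experiments.

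## 2 Related Work

Delayed collision checking is a standard device in roadmap planning (Bohlin and Kavraki 2000; Hauser 2015). Dellin and Srinivasa (2016) organized such methods by an *edge selector*. Haghtalab et al. (2018) bounded the number of evaluations made by LazySP when edges fail at random. Throughout this paper, LazySP means the version with the forward selector.

The closest work is LRA\* and its successor, Generalized Lazy Search (GLS) (Mandalika et al. 2019). In GLS an arbitrary *event* decides when to stop searching and evaluate, and our budget test is an event in this sense. Mandalika et al. give one event that matches the evaluations of LazySP with fewer rewires, using lazy distances to the target as the heuristic. For another event they assume independent edge priors and bound the expected planning time in terms of the number of infeasible short paths. Later work learns selectors from experience (Bhardwaj et al. 2021). Repairing the search tree is still identified as a bottleneck in current lazy planners (Wang et al. 2026). We know of no earlier per-instance guarantee like Theorem 1, and of no near-linear algorithm within a constant factor of the evaluations of LazySP.

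LazySP repeatedly solves a shortest-path problem in which weights only increase. Exact versions of this dynamic problem have conditional lower bounds (Roditty and Zwick 2004; Probst Gutenberg, Vassilevska Williams and Wein 2020). Approximate distances can now be maintained in almost-linear total time (Cui et al. 2026). We need exact distances, and we avoid the lower bounds by making some additional evaluations of our own choosing.

Our benchmark adapts the argument of Dechter and Pearl (1985) for the optimality of A\*. Haeupler et al. (2025) prove instance optimality for bidirectional search with a single kind of query. Paying small amounts until they justify a large purchase is the ski-rental principle (Karlin et al. 1994). Dividing effort equally among all scales, as our budgets do, is the idea behind the universal restart strategy of Luby, Sinclair and Zuckerman (1993). Their trials are independent copies of one process. Here the searches beneath different edges compete for the same vertices, and each evaluation changes the later searches.

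## 3 Algorithmic Background

### 3.1 Computing Shortest Paths Lazily

A lazy search grows a shortest-path tree from the source, as A\* does, but uses a lower bound for each edge that it has not evaluated. A tree path therefore has an evaluated head and an unevaluated tail.

LRA\* evaluates the first edge of the tail of its best path when that tail has $\alpha$ edges or reaches the target. The cases $\alpha=1$ and $\alpha=\infty$ correspond to LWA\* and LazySP. If the edge is blocked, all vertices beneath it must be *rewired* to other parents.

### 3.2 Motivation

Finding the best $\alpha$ would not be enough. Use the zero heuristic, and join a source $s$ to a target $t$ by two structures.

- There are $N$ decoy paths $s\to p_j\to q_j\to t$ with weights $0.1,\ 0.1,\ 100$.
- There are $k\le N$ edges $s\to a_i$ of lazy weight $1+i/(2k)$, all blocked except the last. Unit edges lead from every $a_i$ to a vertex $z$, from $z$ to $b_1,\dots,b_N$, and from $b_1$ to $t$.

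All other edges are free. The second structure resembles an example of Mandalika et al. (2019).

If $\alpha\le2$, LRA\* evaluates the first edge of every decoy. If $\alpha\ge3$, it rewires all the $b_j$ after each of $k-1$ collisions. Yet $k+3$ evaluations and $O(N)$ graph operations suffice.

Let $k=\sqrt N$, and let an evaluation cost as much as $\sqrt N$ graph operations. Then every $\alpha$ takes time $\Omega(N^{3/2})$, while $O(N)$ is possible. With $k=N$, the same example makes LazySP quadratic.

## 4 Problem Formulation

An instance consists of a finite directed graph $\mathcal G=(\mathcal V,\mathcal E)$ with $m$ edges and two vertices $s\ne t$. Parallel edges are allowed. Each edge has a lazy weight $\hat w(e)\in(0,\infty)$, a true weight $w(e)\in[\hat w(e),\infty]$, and an evaluation cost $c(e)\ge0$. An edge is *free* if $w(e)=\hat w(e)$ and *blocked* if $w(e)=\infty$. Let $w^*\le\infty$ be the true distance from $s$ to $t$.

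We are given a consistent heuristic $h:\mathcal V\to[0,\infty)$. That is, $h(t)=0$ and $h(u)\le\hat w(u,v)+h(v)$ for every edge. Let $d(v)$ be the out-degree of $v$. We assume $d(v)\ge1$ for $v\ne t$, adding a loop at any dead end.

An algorithm starts from $s$. It can read $h(v)$ and $d(v)$ for any vertex it has met, and it has two actions:

- *Expanding* $v$ reveals the edges leaving $v$, with their heads, lazy weights and costs. This counts as $d(v)$ **graph operations** each time it is done.
- *Evaluating* a revealed edge $e$ returns $w(e)$ at cost $c(e)$.

The **planning time** is the number of graph operations plus the total evaluation cost. Our algorithm rewires a vertex by expanding it again, so its rewiring is fully counted.

For $C\subseteq\mathcal E$, let $w_C$ equal $w$ on $C$ and $\hat w$ elsewhere. Let $g_C(v)$ be the distance from $s$ to $v$ under $w_C$. The true distance is $g=g_{\mathcal E}$, and $g_C\le g$. Shortest paths are always understood to have finite weight.

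A run is **forward** if, whenever it evaluates an edge $(u,v)$, some shortest path to $u$ under the currently known weights consists of evaluated edges. This is our formalization of the tree-growing algorithms of Mandalika, Salzman and Srinivasa (2018). It includes A\*, LWA\*, LRA\*, LazySP, and GLS with the forward selector.

A run is **sound** if its answer, a shortest path or a report that none exists, is correct on every instance that agrees with its observations.

We compare against the information that such a run must collect.

**Definition.** For $C\subseteq\mathcal E$, let $U(C)$ consist of $t$ and the tails of the edges of $C$. We call $C$ a **certificate** if every shortest $w_C$-path from $s$ to a vertex of $U(C)$ lies in $C$. Put

$$F(C)=\{v\ne t:\ g_C(v)<\infty,\ \ g_C(v)+h(v)\le w^*\},$$

$$M(C)=\sum_{v\in F(C)}d(v),\qquad c(C)=\sum_{e\in C}c(e).$$

Let $\mathrm{OPT}$ be the minimum of $c(C)+M(C)$ over all certificates, and let $K$ be the minimum of $|C|$.

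The set $\mathcal E$ is a certificate, so these minima exist. For every certificate, $g_C=g$ on $U(C)$ and $1\le M(C)\le m$. Up to ties, $M(C)$ is the work of a single A\* search that is told the true weights of $C$ in advance.

## 5 Random-Horizon A\* (RHA\*)

### 5.1 Algorithmic details

Let $\bar w(e)$ be $w(e)$ if $e$ has been evaluated and $\hat w(e)$ otherwise. The algorithm keeps a tree $\mathcal T$ rooted at $s$. The weight of the tree path to $u$ is $\ell(u)$.

A vertex of $\mathcal T$ is *settled* if its tree path is fully evaluated. Otherwise the first unevaluated edge of that path is its *anchor*. The *band* of an edge $a$ is the set of vertices with anchor $a$. The *load* of $a$, initially zero, counts the graph operations spent on that band.

Each edge $e$ has a *budget*

$$\tau_e=\kappa_e\,\xi_e ,$$

where $\kappa_e\ge1$ is a fixed scale and the $\xi_e\ge1$ are independent copies of a random variable $\xi$. We use two distributions, defined for $x\ge1$:

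$$\text{Pareto: }\ \Pr[\xi\ge x]=\frac1x,\qquad\quad \text{damped Pareto: }\ \Pr[\xi\ge x]=\frac1{x(1+\ln x)^2}.$$

A Pareto variable is the reciprocal of a uniform number in $(0,1]$. Each budget is drawn when it is first needed.

### 5.2 Algorithm Description

```
Algorithm 1: RHA*
 1  T ← {s};  ℓ(s) ← 0;  expand s
 2  loop
 3      select the edge (u,v) with u ∈ T, v ∉ T of least key ℓ(u) + w̄(u,v) + h(v)
 4      if no such edge has a finite key then return failure
 5      if (u,v) has been evaluated then
 6          add v to T below u, as a settled vertex
 7          if v = t then return its tree path, else expand v
 8      else
 9          a ← (u,v) if u is settled, and the anchor of u otherwise
10          if v = t or load(a) + d(v) > τ_a then
11              evaluate a and remove its band from T
12          else
13              add v to T below u, in the band of a
14              load(a) ← load(a) + d(v);  expand v
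```

Ties in line 3 are broken by a fixed order on the edges. The *selected path* of an iteration is the tree path to $u$ followed by $(u,v)$.

Only edges with settled tails are evaluated, and settled vertices never leave $\mathcal T$. Hence $u$ is settled in line 6. With all budgets infinite, the algorithm is LazySP. With all budgets zero, it has the one-step lookahead of LWA\*.

### 5.3 Implementation Details: Priority queues

For each vertex met, keep a heap of its incoming edges with tails in $\mathcal T$. Keep one more heap of the vertices outside $\mathcal T$, ordered by their least keys. Expanding $v$ inserts $d(v)$ edges, and removing $v$ deletes the same edges. An evaluation changes one key and is charged to the expansion that revealed the edge.

Thus each graph operation takes $O(\log m)$ amortized time, and the space is $O(m)$. As usual, arithmetic and sampling have unit cost.

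### 5.4 Discussion: Why a heavy tail?

Fix a certificate $C$, and use Pareto budgets with a common scale $\kappa$. An anchor in $C$ is cheap to search beneath, since its expected load is at most $\kappa(1+\ln m)$.

The danger is a long sequence of anchors outside $C$, each evaluated in vain and each passing the same vertices to the next. We will see that such an anchor never leads to the target, and that its band lies in $F(C)$. If its budget holds, it keeps that band for the rest of the run.

An anchor that would collect load $y>\kappa$ survives with probability $\kappa/y$. In expectation it therefore occupies $\kappa$ units of $F(C)$ permanently, *whatever the value of $y$*. There are only $M(C)$ units, so in expectation there are at most $M(C)/\kappa$ such anchors.

## 6 Correctness, Optimality and Complexity

The proofs for this section are in Appendix A. All expectations are over the budgets, with the instance fixed. We write $\lambda=1+\ln m$.

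### 6.1 Correctness

**Lemma 1.** *For any budgets in $[0,\infty]$, every selected path with a finite key is a shortest $\bar w$-path, and its key is at most $w^*$. RHA\* terminates, and its run is forward and sound.*

### 6.2 Edge Optimality

We first relate certificates to competing algorithms. A run whose set of evaluated edges is $C$ is **tie-free** if the following hold.

- **(T1)** Shortest $w_C$-paths from $s$ to vertices of $U(C)$ are unique.
- **(T2)** Every $v\in F(C)$ with $g_C(v)+h(v)=w^*$ lies on the returned path.

**Lemma 2.** *Let $C$ be the set of edges evaluated by a sound forward run. Under (T1), $C$ is a certificate. Under (T2), the run performs at least $M(C)$ graph operations.*

The lemma concerns a single run and counts each vertex once. It therefore covers an algorithm that is told the best lookahead, or the best schedule of evaluations, and that rewires for free. Ties matter only when we interpret certificates through this lemma. Bounds stated in terms of certificates hold on every instance.

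The next lemma strengthens the edge-optimality argument of Mandalika, Salzman and Srinivasa (2018).

**Lemma 3.** *Let $C$ be a certificate, and let the budgets be arbitrary. If the anchor $a$ in line 9 is not in $C$, then $v\in F(C)$, and in particular $v\ne t$. Every settled vertex other than $t$ also lies in $F(C)$.*

With infinite budgets, an anchor is evaluated only when $v=t$. Lemmas 1–3 therefore recover their edge-optimality result, now for lower bounds that need not be tight.

**Corollary 1.** *Every certificate contains all the edges evaluated by LazySP. If the run of LazySP satisfies (T1), it evaluates exactly $K$ edges.*

### 6.3 Complexity

Let $L_a$ be the final load of the edge $a$. Let $D$ be the sum of $d(v)$ over the settled vertices $v\neq t$ at termination. The run performs $D+\sum_aL_a$ graph operations.

For a certificate $C$ and an edge $a\notin C$, let $y_a$ be the final load of $a$ in the run obtained by replacing $\tau_a$ with $\infty$ and keeping all other budgets. By construction, $y_a$ is independent of $\tau_a$.

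**Lemma 4.** *For $a\notin C$ we have $y_a\le M(C)$. If $\tau_a\ge y_a$, then $a$ is never evaluated and $L_a=y_a$. Moreover, in every run,*

$$D+\sum_{a\notin C}y_a\,\mathbf 1[\tau_a\ge y_a]\ \le\ M(C). \tag{1}$$

Taking expectations in (1) bounds both kinds of cost.

**Lemma 5.** *Let $C$ be a certificate, and let $C_0$ be the set of its edges with tails in $F(C)$. Suppose $A,B\ge1$ satisfy*

$$x\Pr[\xi\ge x]\ge 1/A\quad(1\le x\le M(C)),\qquad \mathbb E\min(\xi,m)\le B .$$

*Then*

$$\mathbb E\sum_{a\notin C\ \text{evaluated}}\kappa_a\le A\,M(C),\qquad \mathbb E[\text{graph operations}]\le AB\,M(C)+B\sum_{a\in C_0}\kappa_a .$$

*For Pareto budgets one may take $A=1$ and $B=\lambda$. For damped Pareto budgets one may take $A=(1+\ln M(C))^2$ and $B=2$.*

Our main result follows by making the scale of each edge proportional to its evaluation cost.

**Theorem 1 (planning time).** *Let $0<\gamma\le1$. On every instance, the following hold for every certificate $C$.*

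*(a) With Pareto budgets and $\kappa_e=\max\{1,\gamma c(e)/\lambda\}$, the expected planning time of RHA\* is at most*

$$(1+\gamma)\,c(C)+\frac{3\lambda}{\gamma}\,M(C).$$

*(b) With damped Pareto budgets and $\kappa_e=\max\{1,\gamma c(e)/2\}$, it is at most*

$$(1+\gamma)\,c(C)+\frac{6\,(1+\ln M(C))^2}{\gamma}\,M(C).$$

*In both bounds, $c(C)$ and $M(C)$ may be replaced by the evaluation cost and the number of graph operations of any sound, tie-free forward run on the instance.*

With $\gamma=1$, part (a) gives expected planning time at most $3\lambda\cdot\mathrm{OPT}$. When evaluations dominate, so that $c(C)\ge3\lambda M(C)/\gamma^2$, it gives $(1+2\gamma)c(C)$. In part (b), neither the algorithm nor the bound depends on the size of the graph.

A common scale instead gives a trade-off between the two counts.

**Theorem 2 (trade-off).** *With Pareto budgets and a common scale $\kappa\ge1$, every certificate $C$ satisfies*

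$$\mathbb E[\text{evaluations}]\le|C|+\frac{M(C)}{\kappa},\qquad \mathbb E[\text{graph operations}]\le\lambda\big(M(C)+\kappa|C|\big).$$

*In particular, for $1\le W\le m$, the choice $\kappa=m/W$ gives at most $K+W$ evaluations and $\lambda(m+mK/W)$ graph operations in expectation.*

**Theorem 3 (near-linear time).** *For $0<\gamma\le1$ there is an algorithm, whose runs are all sound and forward, that evaluates at most $(1+\gamma)K$ edges in expectation. Its expected running time, apart from evaluations, is $O(m\log^3m/\gamma)$. It does not need to know $K$.*

## 7 Lower Bounds

The proofs for this section are in Appendix B. A ski-rental argument shows that the coefficient of $M(C)$ in Theorem 1(a) is optimal up to a factor $O(\log m)$.

**Proposition 1.** *Let $0<\gamma\le1/4$. Suppose a randomized algorithm is always sound and has expected planning time at most $(1+\gamma)c(C)+\rho M(C)$, for every certificate of every instance with at most $3/\gamma^2$ edges. Then $\rho>1/(10\gamma)$.*

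Next, replace the budget test in line 10 by a deterministic rule. Call the rule *weight-blind* if it depends only on the unweighted graph, the evaluation costs, the edges selected so far, and which evaluated edges were blocked. This includes limits on depth, limits on load, and any adaptive tuning of such limits from the history of the search.

**Proposition 2.** *For every deterministic weight-blind rule and every $N\ge1$, there is an instance with $4N+1$ edges on which the planning time is at least $(\sqrt N/6)\cdot\mathrm{OPT}$.*

Finally, the term $mK/W$ in Theorem 2 is the cost of $K/W$ graph searches. Any forward algorithm that stays within $W$ evaluations of $K$ can be made to answer that many reachability queries, up to a constant factor, even if it is given the whole graph.

**Theorem 4.** *Suppose a randomized algorithm is given the graph, the lazy weights and an integer $W\ge1$. Suppose its runs are sound and forward, and it evaluates at most $K+W$ edges in expectation. Let $R(m,k,W)$ bound its expected running time on instances with at most $m$ edges and $K\le k$.*

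*Then, for $qW\le m$, reachability between $q$ given pairs in a directed graph with $m$ edges can be decided, with error probability at most $1/4$, in expected time*

$$O\big((m+R(O(m),6qW,W))\log(2q)\big).$$

The $k$-Cycle Hypothesis asserts that for every $\varepsilon>0$ there is a $k$ for which directed $k$-cycles cannot be detected in time $O(m^{2-\varepsilon})$ (see Probst Gutenberg, Vassilevska Williams and Wein 2020). If it holds for randomized algorithms, then no algorithm as in Theorem 4 runs in expected time $O(m+(mK/W)^{1-\delta})$ for a fixed $\delta>0$.

Several related hypotheses have recently been refuted (Alman and Vassilevska Williams 2026), which is why we state Theorem 4 as a reduction. No other result in this paper uses such a hypothesis.

## 8 Future Work

**The logarithmic factor.** We do not know whether planning time $O(\mathrm{OPT})$ is achievable. We also do not know whether a deterministic algorithm that inspects the weights can match Theorem 3.

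**Other edge selectors.** Our benchmark covers forward searches. Selectors that work from both ends can evaluate fewer edges (Dellin and Srinivasa 2016), and Lemma 3 does not apply to them.

**Experiments.** Our bounds are on expectations, and heavy-tailed budgets can make individual runs vary widely. RHA\* also discards a band when its anchor turns out to be free, which simplifies the analysis. Both effects should be measured on real roadmaps.

## Appendix A. Algorithmic Properties: Proofs for Section 6

### Proof of Lemma 1

Let $\bar g$ denote distance from $s$ under the current weights $\bar w$. We show by induction that every tree path is a shortest $\bar w$-path. This holds initially.

Let $x\notin\mathcal T$ have $\bar g(x)<\infty$, and let $(u',v')$ be the first edge leaving $\mathcal T$ on a shortest $\bar w$-path to $x$. By induction $\ell(u')=\bar g(u')$. Since $h$ is consistent and $\bar w\ge\hat w$, the key of $(u',v')$ is at most $\bar g(x)+h(x)$. The least key is therefore at most $\bar g(x)+h(x)$.

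Taking $x=v$ shows that the selected path is shortest, so adding $v$ preserves the invariant. Taking $x=t$ shows that, if $w^*<\infty$, the least key is at most $\bar g(t)\le w^*$. In particular, failure is reported only if $w^*=\infty$.

Evaluating $a$ can only increase the weight of $a$. The tail of $a$ is settled, so the tree paths through $a$ are exactly those of its band. These are removed, and all remaining tree paths stay shortest. This completes the induction.

A returned path is fully evaluated and shortest under $\bar w\le w$, so it is shortest under $w$. The same run occurs on every instance that agrees with the observations, provided ties are broken alike. Hence the run is sound. It is forward because anchors have settled tails.

Finally, there are at most $m$ evaluations, and every other iteration enlarges $\mathcal T$ or ends the run. ∎

### Proof of Lemma 2

When an edge with tail $u$ was evaluated, some shortest path to $u$ was fully evaluated. Later evaluations leave its weight unchanged and decrease no other weight. It is therefore a shortest $w_C$-path that lies in $C$.

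Now apply soundness to two instances. Blocking all unevaluated edges shows that a returned path lies in $C$. Making them all free shows that this path is a shortest $w_C$-path, or that $g_C(t)=\infty$ if the run reports failure. Under (T1) there are no other shortest paths to $U(C)$, so $C$ is a certificate.

For the second claim, we show that every $v\in F(C)$ was expanded. This holds if $v$ is on the returned path, since an edge leaving $v$ was evaluated. Otherwise (T2) gives $g_C(v)+h(v)+\delta<w^*$ for some $\delta>0$.

Suppose this $v$ was not expanded. Redirect one of its outgoing edges to $t$ with lazy weight $h(v)+\delta$, and make all unevaluated edges free. The heuristic remains consistent, and no observation of the run changes. A shortest $w_C$-path to $v$ uses no edge leaving $v$, so the new instance has a path to $t$ of weight less than $w^*$. This contradicts soundness. ∎

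### Proof of Lemma 3

Let $P$ be the selected path, and suppose $a\notin C$. Walk along $P$ from the head of $a$, and stop at the first vertex of $U(C)$, or at $v$ if there is none. Let $z$ be the vertex where we stop, and let $P'$ be the prefix of $P$ ending at $z$.

Every edge of $P'$ satisfies $w_C\le\bar w$:

- The edges before $a$ are evaluated, so on them $\bar w=w\ge w_C$.
- The edge $a$ is not in $C$, and neither are the later edges, because their tails are outside $U(C)$. On these edges $w_C=\hat w\le\bar w$.

By Lemma 1, $P'$ is a shortest $\bar w$-path. Therefore

$$g_C(z)\le w_C(P')\le\bar w(P')\le g(z),$$

and $\bar w(P')$ is finite.

If $z\in U(C)$, then $g_C(z)=g(z)$, so $P'$ is a shortest $w_C$-path to $z$. It contains $a\notin C$, which contradicts the definition of a certificate.

Thus $z=v\notin U(C)$, and so $v\ne t$. Moreover $g_C(v)$ is finite, and $g_C(v)+h(v)\le\bar w(P)+h(v)\le w^*$ by Lemma 1. Hence $v\in F(C)$.

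A settled vertex $v\ne t$ has $g_C(v)\le g(v)=\ell(v)<\infty$. Also $\ell(v)+h(v)\le w^*$, by Lemma 1 or, for $v=s$, by consistency. So it lies in $F(C)$ as well. ∎

### Proof of Lemma 4

Call the run with $\tau_a=\infty$ the *reference run*. By Lemma 3, $v\ne t$ whenever line 10 is applied to $a$. The reference run therefore never evaluates $a$, and the band of $a$ only grows. Its vertices are distinct and lie in $F(C)$, so $y_a\le M(C)$.

Each time the reference run applies line 10 to $a$, it has $\mathrm{load}(a)+d(v)\le y_a$. The budget $\tau_a$ is used nowhere else. If $\tau_a\ge y_a$, induction on the iterations shows that the actual run is identical to the reference run. In that case $a$ is never evaluated, and at termination its band has total out-degree $y_a$.

Now consider the final tree of the actual run. It contains the settled vertices other than $t$, and the band of every $a\notin C$ with $\tau_a\ge y_a$. These sets are pairwise disjoint, and by Lemma 3 they lie in $F(C)$. Summing out-degrees gives (1). ∎

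### Proof of Lemma 5

Every edge satisfies $L_a\le\tau_a$, by line 10. Also $L_a\le m$, since a band only grows until its anchor is evaluated, and an evaluated edge is never an anchor again. As $\kappa_a\ge1$,

$$L_a\le\kappa_a\min(\xi_a,m). \tag{2}$$

For $a\notin C$, put $r_a=y_a\Pr[\tau_a\ge y_a\mid y_a]$. Taking expectations in (1) gives

$$\mathbb E D+\sum_{a\notin C}\mathbb E\,r_a\le M(C). \tag{3}$$

We claim that

$$\kappa_a\Pr[a\text{ is evaluated}\mid y_a]\le A\,r_a,\qquad \mathbb E[L_a\mid y_a]\le AB\,r_a. \tag{4}$$

**Case 1: $y_a\le\kappa_a$.** Then $\tau_a\ge y_a$ surely. By Lemma 4, $a$ is not evaluated and $L_a=y_a=r_a$. Both inequalities hold.

**Case 2: $y_a>\kappa_a$.** Put $x=y_a/\kappa_a$, which lies in $(1,M(C)]$. Since $\xi_a$ is independent of $y_a$,

$$r_a=\kappa_a\,x\Pr[\xi\ge x]\ge\kappa_a/A .$$

This gives the first inequality. By (2) and the same independence, $\mathbb E[L_a\mid y_a]\le B\kappa_a\le AB\,r_a$.

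Summing (4) and using (3) proves the first bound of the lemma. It also gives

$$\mathbb E\Big[D+\sum_{a\notin C}L_a\Big]\le AB\,M(C).$$

An anchor has a settled tail other than $t$, which lies in $F(C)$ by Lemma 3. So the edges of $C\setminus C_0$ have load zero. For $a\in C_0$, (2) gives $\mathbb EL_a\le B\kappa_a$. This proves the second bound.

It remains to check the constants. For the Pareto distribution, $x\Pr[\xi\ge x]=1$ and

$$\mathbb E\min(\xi,m)=1+\int_1^m\frac{dx}{x}=\lambda .$$

For the damped distribution, $x\Pr[\xi\ge x]=(1+\ln x)^{-2}$ and

$$\mathbb E\,\xi=1+\int_1^\infty\frac{dx}{x(1+\ln x)^2}=2 .\qquad ∎$$

### Proof of Theorem 1

In both parts $\kappa_e=\max\{1,\gamma c(e)/B\}$, with $A$ and $B$ as in Lemma 5. Hence

$$c(e)\le B\kappa_e/\gamma\qquad\text{and}\qquad B\kappa_e\le\gamma c(e)+B .$$

The evaluations in $C$ cost at most $c(C)$. By Lemma 5, those outside $C$ cost at most $AB\,M(C)/\gamma$ in expectation. Since $|C_0|\le M(C)$, the expected number of graph operations is at most

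$$AB\,M(C)+\gamma c(C)+B\,M(C).$$

The total is at most $(1+\gamma)c(C)+3AB\,M(C)/\gamma$. Substituting the two choices of $A$ and $B$ gives (a) and (b). The last assertion follows from Lemma 2, because both bounds increase with $M(C)$. ∎

### Proof of Theorem 2

Apply Lemma 5 with $A=1$, $B=\lambda$ and $\kappa_a=\kappa$, noting that at most $|C|$ edges of $C$ are evaluated. For the last statement, take $|C|=K$ and use $M(C)\le m$. ∎

### Proof of Theorem 3

First run a breadth-first search without evaluations. Discard the part of the graph that is unreachable from $s$, which does not increase $K$, and count the remaining edges. If $t$ is not reached, report failure. Otherwise $K\ge1$. Fix a certificate $C$ of size $K$, and put $\eta=\gamma/5$.

In stage $j=0,1,2,\dots$, run RHA\* from the beginning with fresh Pareto budgets and the common scale

$$\kappa^{(j)}=\max\{1,\ m/(\eta2^j)\}.$$

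Abandon the stage if it is about to exceed $24\lambda m/\eta$ graph operations. Each stage treats all edges as initially unevaluated, but repeated evaluations are answered from a table. Return the answer of the first stage that finishes.

The combined run is sound. It is forward because a fully evaluated shortest path stays shortest when more true weights are known.

By Lemma 5, stage $j$, if started, evaluates at most $m/\kappa^{(j)}\le\eta2^j$ edges outside $C$ in expectation.

Let $J\ge0$ be least with $2^J\ge K$, so that $2^J<2K$. For $j\ge J$ we have $\kappa^{(j)}K\le m/\eta$. By Theorem 2, an uninterrupted stage would then use at most $2\lambda m/\eta$ graph operations in expectation. By Markov's inequality it is abandoned with probability at most $1/8$. Stage $J+i$ is therefore started with probability at most $8^{-i}$.

The expected number of evaluated edges outside $C$ is at most

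$$\eta\Big(\sum_{j\le J}2^j+\sum_{i\ge1}2^{J+i}8^{-i}\Big)\le\tfrac73\,\eta\,2^J<\gamma K .$$

Each edge of $C$ is evaluated at most once overall. The expected number of stages is at most $J+2=O(\log m)$, and by Section 5.3 each takes time $O(m\log^2m/\gamma)$. ∎

## Appendix B. Lower Bounds: Proofs for Section 7

All instances in this appendix use $h=0$.

### Proof of Proposition 1

Let every evaluation cost $c=1/\gamma^2$. Let $I_y$ be a path $s\to z_1\to\dots\to z_y$ with unit lazy weights, a loop at $z_y$, and an isolated target. Only the first edge is blocked. Put $Y=\lceil2c\rceil$. For $y<Y$, add unreachable edges so that $I_y$ has as many edges as $I_Y$, namely $Y+1\le3/\gamma^2$.

The first edge alone is a certificate with $M=1$. The empty set is a certificate with $M=y+1$.

On $I_Y$, let $X$ be the number of vertices $z_i$ expanded before the first evaluation, or in total if there is no evaluation. A sound run without evaluations must expand all $Y$ of them, since an unseen edge could lead to $t$. The planning time is therefore at least $c+\min(X,c)$. The first certificate gives

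$$\mathbb E\min(X,c)\le\gamma c+\rho .$$

Suppose $\rho\le1/(10\gamma)$, and put $y=\lceil2(\gamma c+\rho)\rceil$. Then $y+1\le2.7/\gamma\le c$. By Markov's inequality, $X<y$ with probability at least $1/2$.

The instances $I_y$ and $I_Y$ look the same until $z_y$ is expanded. So on $I_y$ the algorithm makes an evaluation with probability at least $1/2$. The empty certificate now gives

$$c/2\le\rho(y+1)\le0.27\,c,$$

a contradiction. ∎

### Proof of Proposition 2

Let every evaluation cost $\sqrt N$. The graph has the following edges:

- blocked edges $e_i=(s,a_i)$ of lazy weight $1+i/(2N)$, for $1\le i\le N$;
- edges $(a_i,z_1)$ of weight $1$;
- a path $z_1\to\dots\to z_N$ and a loop at $z_N$, with weights $1/N$;
- edges $(a_i,t)$, each of weight $10$ or $100$, to be chosen below;
- an edge $(s,t)$ of weight $20$.

All edges other than the $e_i$ are free.

The algorithm first selects each $e_i$, and the rule may evaluate some of them. It then grows the path $z_1,z_2,\dots$ in the band of the unevaluated $e_i$ of least index. If that edge is evaluated, the path starts again under the next one. All these keys are below $4$, so the weights of the edges into $t$ do not affect these steps.

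We choose the remaining weights by simulating the rule. If $z_N$ enters the band of $e_i$, give $(a_i,t)$ weight $10$. This edge then has the least key, whatever weights are chosen for larger indices, and the algorithm evaluates $e_i$. Give all other edges $(a_i,t)$ weight $100$. The rule is deterministic and weight-blind, so the simulation is its actual run on the resulting instance.

All $N$ edges $e_i$ are evaluated. If $k$ of the weights were set to $10$, the planning time is at least $N^{3/2}+kN$. The corresponding $k$ edges $e_i$, together with $(s,t)$, form a certificate. Hence

$$\mathrm{OPT}\le(k+1)\sqrt N+4N+1\le k\sqrt N+6N,$$

and the ratio is at least $\sqrt N/6$. ∎

### Proof of Theorem 4

Let $H$ be the given graph and $(x_i,y_i)$, for $1\le i\le q$, the given pairs. As in the reductions of Roditty and Zwick (2004), we use increasing weights to present the pairs one at a time. Add vertices $s,t,b_1,\dots,b_q$, and for each $i$ add:

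- *block $i$*, consisting of $4W$ blocked parallel edges $(s,x_i)$ of lazy weight $10i$;
- a free edge $(y_i,b_i)$;
- *entry $i$*, a free edge $(s,b_i)$ of weight $10i+2$;
- *exit $i$*, a blocked edge $(b_i,t)$ of lazy weight $10i$.

The edges of $H$, the edges $(y_i,b_i)$, and loops at dead ends are free and have weight $1/(m+1)$. A simple path from $s$ through block $i$ to any $b_j$ thus has lazy weight in $(10i,10i+1]$.

Call this instance $I_0$. It has $O(m)$ edges. Its blocks, entries and exits form a certificate, so $K\le6qW$. A sound run on $I_0$ evaluates every exit, since any unevaluated exit might be free.

Let $Z_i$ be the event that all of block $i$ is evaluated before exit $i$.

**Case 1: $y_i$ is reachable from $x_i$.** An unevaluated edge of block $i$ gives a path to $b_i$ of current weight at most $10i+1$. The only fully evaluated path to $b_i$ that can have finite weight is entry $i$, of weight $10i+2$. A forward run therefore cannot evaluate exit $i$ until all of block $i$ is evaluated. So $\Pr[Z_i]=1$.

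**Case 2: $y_i$ is not reachable from $x_i$.** Let $I_i$ be $I_0$ with exit $i$ made free. The runs on $I_0$ and $I_i$ agree until that exit is evaluated, so $Z_i$ has the same probability on both.

In $I_i$, only $s$, the vertices $b_j$, and $t$ have finite true distance. These distances are $0$, $10j+2$ and $20i+2$. Whichever edges have been evaluated, each of these values is attained by exactly one simple path to its vertex. Every sound forward run on $I_i$ therefore satisfies (T1). By Lemma 2 and Corollary 1, its evaluated set contains the set $C^*$ evaluated by LazySP, and $|C^*|=K$. The first part of Lemma 2 changes only true weights, so it applies to algorithms that see the whole graph.

Let $C$ consist of blocks $1,\dots,i-1$ together with entries and exits $1,\dots,i$. We check that $C$ is a certificate for $I_i$.

- For $j<i$, every path to $b_j$ other than its entry has $w_C$-weight greater than $10i>10j+2$.
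- Block $i$ does not lead to $b_i$. So every path to $b_i$ other than its entry has $w_C$-weight greater than $10(i+1)$.
- Exits $j<i$ are blocked and belong to $C$. A path through an exit $j>i$ has $w_C$-weight greater than $10i+10j>20i+2$.

So all shortest paths to $U(C)$ lie in $C$. By Corollary 1, $C^*\subseteq C$, and hence $C^*$ avoids block $i$. On the event $Z_i$ the algorithm thus evaluates at least $K+4W$ edges, and it always evaluates at least $K$. Its guarantee gives $\Pr[Z_i]\le1/4$.

Run the algorithm on $I_0$ independently $\lceil\log_4(4q)\rceil$ times, answering each evaluation in constant time. Declare pair $i$ reachable if $Z_i$ occurs in every run. By the union bound, some answer is wrong with probability at most $1/4$. ∎

**The consequence for $k$-cycles.** We use color-coding (Alon, Yuster and Zwick 1995). Color the vertices uniformly at random with the residues modulo $k$, and keep only the edges that increase the color by one. Split each vertex of color $0$ into a source and a sink.

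A path between the two copies of a vertex is a $k$-cycle, and a given $k$-cycle survives with probability at least $k^{-k}$. It therefore suffices to decide $O(m)$ reachability pairs. Apply Theorem 4 with $q=m$ and $W=1$ to a constant number of batches, repeating to reduce the error. A running time $O(m+(mK/W)^{1-\delta})$ would then detect $k$-cycles in time $O((m+m^{2-2\delta})\log m)$ for every fixed $k$.
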